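\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\m}{\mathfrak{m}}
\DeclareMathOperator{\tr}{tr}

\title{\bf A First-Order Separation Theorem for Risk-Sensitive Control with Matched Nonlinearities and Accurate Gaussian Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract:}\quad
We study risk-averse and risk-neutral control of a diffusion with additive, possibly degenerate noise. The drift is a controllable linear part plus a bounded smooth controlled nonlinearity acting in the directions of the noise. The costs are bounded and smooth, the control set is compact, and no convexity is assumed. The controller sees the state only through a Gaussian sensor with short memory and error covariance of order $\eps$. We determine the optimal cost up to $o(\eps)$. To this order it is attained by inserting the Kalman filter of the linear part into a suitable full-information feedback, even a discontinuous one. The coefficient of $\eps$ is an explicit linear functional of the gap between the second-order adjoint process and the Hessian of the value function. The result covers observation delay, periodic sampling (if the optimal feedback is unique almost everywhere), and output feedback for systems of order $r$, where measurement noise of amplitude $\nu$ costs $c\,\nu^{1/r}+o(\nu^{1/r})$.

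\section{Introduction}

Pontryagin's \emph{maximum principle} (MP) and Bellman's \emph{dynamic programming principle} (DPP) describe an optimal control through different objects, and for diffusions these objects do not quite match. Along an optimal trajectory, the first-order adjoint process $p$ is the gradient of the value function $V$, if $V$ is smooth. The second-order adjoint process $P$ of Peng \cite{P90} only dominates the Hessian: $V_{xx}\le P$ (Zhou \cite{Z91}, Yong and Zhou \cite{YZ99}). Dong and Shi \cite{DS25} proved this inequality for risk-sensitive costs, with adjoint equations of the type introduced by Lim and Zhou \cite{LZ05}, and gave its viscosity version in \cite{DS26}. In the portfolio example of \cite{DS25}, the equations for $V_{xx}$ and $P$ differ by a single term, a multiple of the squared feedback gain. This suggests that $P-V_{xx}$ measures how much the controller depends on seeing the state. We prove an exact statement of this kind, which solves a class of nonlinear partially observed problems to first order.

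We consider the \emph{stochastic differential equation}
\begin{equation}\label{state}
dX_s=f(s,X_s,u_s)\,ds+\sigma\,dW_s,\quad X_0=x_0,\qquad f(s,x,u)=Ax+\sigma b(s,x,u),
\end{equation}
where the pair $(A,\sigma)$ is controllable, and the cost
\begin{equation}\label{cost}
J(u)=\mu^{-1}\log\E\exp\Big\{\mu\int_0^Tl(s,X_s,u_s)\,ds+\mu g(X_T)\Big\}.
\end{equation}
Here $\mu\ge0$, and $\mu=0$ means the expected cost. The functions $b,l,g$ are bounded and smooth in $x$, and the control set is compact. The nonlinearity is \emph{matched}: it acts in the range of $\sigma$. This is automatic when $\sigma$ is invertible, and it holds for mechanical systems in which the control and a nondegenerate noise enter as forces.

Under partial observation, the state of such a problem is a conditional law (Davis and Varaiya \cite{DV73}, Fleming and Pardoux \cite{FP82}). Finite-dimensional solutions are known mainly for linear dynamics. There one has the separation theorem of Wonham \cite{W68} and, for exponential-quadratic costs, the solution of Bensoussan and van Schuppen \cite{BS85}. The linear-quadratic theory of accurate measurements is in Kwakernaak and Sivan \cite{KS72}.

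For nonlinear systems, Picard \cite{Pi86} constructed accurate filters for small observation noise. Haussmann and Zhang \cite{HZ90} and Zhang \cite{Zh98} used approximate filters to obtain asymptotically optimal controls. Related approximations rest on large deviations (Whittle \cite{Wh91}) or statistical linearization (Berret and Jean \cite{BJ26}), and Atassi and Khalil \cite{AK99} proved a separation principle for deterministic stabilization. For sampled information, Krylov \cite{K99} and Jakobsen et al.\ \cite{JPR19} bound the loss by the powers $1/6$ and $1/4$ of the sampling period, in a much more general class than ours, and Rogers \cite{R01} studies the loss in Merton's problem. We know of no earlier result that identifies the leading term of the optimal loss for nonlinear dynamics with a general control set.

Our main result is the following. Let the sensor be Gaussian with short memory, and let its Kalman error covariance, computed for the linear part of \eqref{state}, be $\eps\,\sigma\Sigma\sigma^\top+o(\eps)$; the precise conditions are in (H3) below. Then the least cost over all controls adapted to the sensor is
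\begin{equation}\label{intro formula}
V(0,x_0)+\frac\eps2\min_\alpha\tr\big(\Sigma\,\K(\alpha)\big)+o(\eps).
\end{equation}
Here $\alpha$ ranges over the optimal full-information feedbacks, and
\[
\K(\alpha)=\sigma^\top\Big\{P_0-V_{xx}(0,x_0)-\E^\alpha\!\int_0^T\!\big[f_x^\top(P-V_{xx})+(P-V_{xx})f_x\big]ds\Big\}\sigma ,
\]
with $\E^\alpha$ the expectation under the exponentially tilted optimal law. Only $V_{xx}\sigma$ and its transpose occur, and we prove that they exist. The matrix $\Sigma$ does not involve the control problem, and $\K$ does not involve the sensor. The cost \eqref{intro formula} is attained by applying a minimizing $\alpha$ to the linear Kalman filter. Thus nonlinear filtering and the use of the control to gather information can together gain only $o(\eps)$.

A Lipschitz estimate gives only a loss $O(\sqrt\eps)$. A Taylor expansion is not available, because the feedback may jump. The loss then arises on rare events near the switching set, about whose geometry we assume nothing. The proof has two ingredients. First, the loss is nonnegative, so it can be compared \emph{multiplicatively} with the loss in a linear Gaussian model on a short time window. This is in the spirit of Le Cam's local comparison of experiments \cite{LC86}. Second, the Hessian of the minimized Hamiltonian in the noise directions is a measure, and the laws of the state and of its estimate have uniformly close continuous densities.

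Section 2 states the problem and treats the case of full information. Section 3 contains the main theorem and its proof. Section 4 applies it to delay, sampling, output feedback, bang-bang control and a portfolio problem. Section 5 lists what remains open.

$\mathit{Notations}$. $C^k_b$ is the space of functions with bounded continuous derivatives of orders $0,\dots,k$. Symmetric matrices are ordered as quadratic forms. We write $D\phi=\sigma^\top\nabla\phi$, with components $D_i\phi$, and $D^2\phi=(D_iD_j\phi)_{i,j}$. Derivatives are distributional when necessary, and are always taken with the control variable frozen. Positive constants $C,c$ do not depend on $\eps$ or on the control.

\section{Problem statement and preliminaries}

We make the following assumptions on the system.\\[1mm]
$(\mathbf{H1})$ $A\in\R^{n\times n}$, the matrix $\sigma\in\R^{n\times d}$ has rank $d$, and $[\sigma,A\sigma,\dots,A^{n-1}\sigma]$ has rank $n$.\\[1mm]
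$(\mathbf{H2})$ $\mu\ge0$, $U$ is a compact metric space, and $g\in C_b^4(\R^n)$. The functions $b$ and $l$, from $[0,T]\times\R^n\times U$ to $\R^d$ and $\R$, are bounded and continuous together with their $x$-derivatives of orders one and two.\\[-2mm]

We use the formulation of \cite{DV73}. Let $W^0$ be a $d$-dimensional Brownian motion on a filtered space $(\Omega,\mathcal F,\{\mathcal F_s\},\mathbf P)$ satisfying the usual conditions. The filtration may also carry sensor noise. Let
\begin{equation}\label{OU}
dX_s=AX_s\,ds+\sigma\,dW^0_s,\qquad X_0=x_0 .
\end{equation}
For a bounded progressive process $\beta$, let $\mathbf P[\beta]$ have density $\exp\{\int_0^T\langle\beta,dW^0\rangle-\frac12\int_0^T|\beta|^2ds\}$ with respect to $\mathbf P$. All moments of this density and of its inverse are bounded in terms of $\sup|\beta|$.

A \emph{control} is a progressive $U$-valued process $u$. Under $\mathbf P^u:=\mathbf P[b(\cdot,X,u)]$, the process $W=W^0-\int b\,ds$ is a Brownian motion and $X$ solves \eqref{state}. We define $J(u)$ by \eqref{cost}, with the expectation taken under $\mathbf P^u$. From now on, $\E$ without a superscript refers to $\mathbf P$.

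For each small $\eps>0$, a \emph{sensor} is a filtration $\mathcal Y^\eps_s\subset\mathcal F_s$ containing the null sets. Let $\mathcal U^\eps$ be the set of controls that are progressive for it.

{\bf Problem (PO)}. Determine $V^\eps:=\inf_{u\in\mathcal U^\eps}J(u)$, and find controls that nearly attain it.

Put $\tau=\eps^{2/3}$ and $G_t=\int_0^te^{Ar}\sigma\sigma^\top e^{A^\top r}dr$. Define
\[
M_s=\E[X_s\,|\,\mathcal Y^\eps_s],\qquad \mathcal H_s=\mathcal Y_s^\eps\vee\sigma(X_t:t\le s-\tau),\qquad \widetilde M_s=\E[X_s\,|\,\mathcal H_s],
\]
the last two for $s\ge\tau$. We take a progressive version of $M$. It is the filter of the linear system \eqref{OU}, and uses neither $b$ nor the control. Let $\Pi_s$ and $\widetilde\Pi_s$ be the covariances of $X_s-M_s$ and $X_s-\widetilde M_s$ under $\mathbf P$. Our assumption on the sensor concerns only this linear model.\\[1mm]
$(\mathbf{H3})$ Up to null sets, each $\mathcal Y^\eps_s$ is generated by random variables which, together with $X$, form a Gaussian family under $\mathbf P$. Moreover $\Pi_s\le CG_\eps$ on $[0,T]$, and, uniformly in $s\in[\tau,T]$,
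\begin{equation}\label{H3}
\Pi_s=\eps\,\sigma\Sigma(s/\eps)\sigma^\top+o(\eps),\qquad \Pi_s-\widetilde\Pi_s=o(\eps^2).
\end{equation}
Here $\Sigma(\cdot)$ is a bounded $1$-periodic Borel function whose values are nonnegative definite $d\times d$ matrices. We put $\bar\Sigma=\int_0^1\Sigma(t)dt$.\\[-2mm]

The second relation in \eqref{H3} is the short memory condition: revealing the trajectory up to time $s-\tau$ hardly improves the estimate. It is verified for the usual sensors in Section 4.

We need some Gaussian estimates. By (H1), $G_t$ is invertible for $t>0$, and
\begin{equation}\label{gramian}
|G_t^{-1/2}e^{Ar}\sigma|\le Ct^{-1/2},\qquad 0\le r\le t\le T+1 .
\end{equation}
Indeed, the components of $\theta\mapsto\sigma^\top e^{\theta tA^\top}z$ solve the scalar linear differential equation given by the characteristic polynomial of $tA$. On its solutions, the supremum norm and the $L^2$ norm over $[0,1]$ are equivalent, uniformly in $t\in[0,T+1]$ by compactness. Hence $|\sigma^\top e^{A^\top r}z|^2\le Ct^{-1}z^\top G_tz$, which is \eqref{gramian}.

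For $\lambda=1,2$, let $\pi_\lambda(t,x,\cdot)$ be the Gaussian density with mean $e^{At}x$ and covariance $\lambda G_t$. Let $R_t$ and $\widetilde R_t$ be the semigroups with kernels $\pi_1$ and $\pi_2$, and let $\gamma_s=\pi_2(s,x_0,\cdot)$. Differentiating the kernels and using \eqref{gramian}, we get
\begin{equation}\label{kernel}
|DR_t\phi|\le Ct^{-1/2}\widetilde R_t|\phi|,\qquad \int|D\gamma_t|\,dx\le Ct^{-1/2},\qquad \nabla R_t\phi=e^{A^\top t}R_t\nabla\phi .
\end{equation}
Let $\mathbb L^p=L^p((0,T)\times\R^n,e^{-|x|}ds\,dx)$ and $\mathbb L=\bigcap_{1<p<\infty}\mathbb L^p$. Convergence in $\mathbb L$ means convergence in each $\mathbb L^p$. Since $\det G_t$ is analytic, it is bounded below by a multiple of a power of $t$. H\"older's inequality therefore gives, for all large $p$,
\begin{equation}\label{krylov}
\int_0^T\!\!\int\gamma_s(x)|\phi(s,x)|\,dx\,ds\le C\|\phi\|_{\mathbb L^p}.
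\end{equation}

Let $\mathcal L=\partial_s+\langle Ax,\nabla\rangle+\frac12\tr D^2$. We call $w(s)=R_{T-s}\phi+\int_s^TR_{t-s}F(t)\,dt$ the \emph{mild solution} of $\mathcal Lw+F=0$, with terminal value $\phi$ and source $F$. We use the following theorem of Bramanti et al.\ \cite{BCLP10}. Under (H1), for $1<p<\infty$ and a bounded open interval $I$,
\begin{equation}\label{BCLP}
\|D^2v\|_{L^p}\le C_{p,I}\big(\|\mathcal Lv\|_{L^p}+\|v\|_{L^p}\big),\qquad v\in C_c^\infty(I\times\R^n).
\end{equation}

\begin{mylem}\label{linear}
Let (H1) hold. Let $w$ be the mild solution with terminal value $\phi\in C_b^2$ and bounded Borel source $F$. Then $w$ and $Dw$ are bounded and continuous, $D^2w\in\mathbb L$, and
\begin{equation}\label{ito}
dw(s,X_s)=-F(s,X_s)\,ds+\langle Dw(s,X_s),dW_s^0\rangle .
\end{equation}
If $F_j\to F$ boundedly and a.e., with $\phi$ fixed, then $(w_j,Dw_j)\to(w,Dw)$ boundedly and pointwise, and $D^2w_j\to D^2w$ in $\mathbb L$.
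\end{mylem}

\begin{proof}
The term $R_{T-s}\phi$ is a classical solution, so we may take $\phi=0$. The assertions about $w$ and $Dw$ follow from \eqref{kernel} and dominated convergence. If $F\in C_c^\infty((0,T)\times\R^n)$, then \eqref{ito} is It\^o's formula. Extend such an $F$ by zero, and apply \eqref{BCLP} to $w$ times a cutoff $\chi(s,x/\ell)$. With $B_\ell$ the ball of radius $\ell\ge1$, this gives
\[
\|D^2w\|_{L^p((0,T)\times B_\ell)}\le C_p\big\||F|+|w|+|Dw|\big\|_{L^p((-1,T)\times B_{2\ell})},
\]
where $C_p$ does not depend on $\ell$. The right side is at most $C\ell^{n/p}\sup|F|$. Every bounded Borel $F$ is a bounded a.e.\ limit of smooth compactly supported functions. So this inequality and \eqref{ito} extend to all such $F$, and the assertions about $D^2w$ follow.
\end{proof}

\begin{mylem}\label{density}
Let (H1) hold and let $\beta$ be bounded and progressive. Under $\mathbf P[\beta]$, the variable $X_s$, $s>0$, has a continuous density $\rho_s\le C\gamma_s$. For $0<h\le s$ and all $y$,
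\begin{equation}\label{density estimate}
\big|\rho_s(y)-\E^{\mathbf P[\beta]}\pi_1(h,X_{s-h},y)\big|\le C\sqrt h\,\gamma_s(y).
\end{equation}
The constants depend on $\beta$ only through $\sup|\beta|$.
\end{mylem}

\begin{proof}
Let $\lambda_s$ be the law of $X_s$. It\^o's formula for $R_{s-t}\phi(X_t)$ and \eqref{kernel} give the inequality of measures
\begin{equation}\label{duhamel}
|\lambda_s-\lambda_{s-h}R_h|\le C\int_{s-h}^s(s-t)^{-1/2}\lambda_t\widetilde R_{s-t}\,dt .
\end{equation}
Take $h=s$ and iterate, using $\lambda_0R_s\le C\gamma_s$ and $\gamma_t\widetilde R_{s-t}=\gamma_s$. The iterated kernels have summable integrals, so $\lambda_s\le C\gamma_s$. Substituting this bound in \eqref{duhamel} gives \eqref{density estimate} for a.e.\ $y$. Letting $h\to0$ shows that the density has a version which is a uniform limit of continuous functions.
\end{proof}

We now solve the problem with full information. The fixed point method used here is standard for equations of this structure; see Masiero \cite{M05}.

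\begin{mylem}\label{value}
Let (H1) and (H2) hold. There is a bounded continuous function $V$ with the following properties. The gradient $\nabla V$ and the matrix $q:=V_{xx}\sigma$, with columns $D_i\nabla V$, are bounded and continuous. The function $Z:=DV$ satisfies $D^2Z\in\mathbb L$. Finally, put
\[
\psi(s,x,u)=l(s,x,u)+\langle b(s,x,u),Z(s,x)\rangle,\qquad \psi^*=\min_{u\in U}\psi .
\]
Then $V$ is the mild solution with terminal value $g$ and source $F=\psi^*+\frac\mu2|Z|^2$.
\end{mylem}

\begin{proof}
Consider, in mild form,
\[
\mathcal L\Psi+\min_u\big[\langle b,D\Psi\rangle+(1+\mu\Psi)l\big]=0,\qquad \Psi(T)=\mu^{-1}(e^{\mu g}-1),
\]
with $\Psi(T)=g$ if $\mu=0$. The nonlinearity is Lipschitz in $(\Psi,D\Psi)$. By \eqref{kernel}, the Picard iterates of this pair converge uniformly. Their Lipschitz constants in $x$ satisfy a linear Volterra inequality with kernel $C(t-s)^{-1/2}$, and so stay bounded.

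If $\mu=0$, put $V=\Psi$. If $\mu>0$, let $u$ be the control given by a Borel minimizer in the equation. By \eqref{ito}, $(1+\mu\Psi(s,X_s))\exp\{\mu\int^sl\,dt\}$ is a $\mathbf P^u$-martingale, from any initial time and state. Hence $1+\mu\Psi\ge c>0$, and we put $V=\mu^{-1}\log(1+\mu\Psi)$. It\^o's formula shows that $V$ satisfies \eqref{ito} with the stated source $F$. Taking expectations shows that $V$ is the mild solution.

The source $F$ is Lipschitz in $x$. By \eqref{kernel}, $e^{A^\top s}\nabla V$ is the mild solution with terminal value $e^{A^\top T}\nabla g$ and bounded source $e^{A^\top s}\nabla F$. Lemma \ref{linear} gives the remaining assertions.
\end{proof}

Define the \emph{regret} $\Delta=\psi-\psi^*$. It is nonnegative, bounded, and Lipschitz in $x$ uniformly in $(s,u)$. For a control $u$, put
\[
\beta^u_s=b(s,X_s,u_s)+\mu Z(s,X_s),\qquad \mathbf Q^u=\mathbf P[\beta^u].
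\]
Let $\E^u$ be the expectation and $\rho^u_s$ the density of $X_s$ under $\mathbf Q^u$. By \eqref{ito},
\[
g(X_T)+\int_0^Tl\,ds=V(0,x_0)+\int_0^T\Delta\,ds+\int_0^T\langle Z,dW\rangle-\frac\mu2\int_0^T|Z|^2ds .
\]
Together with Jensen's inequality, this gives
\begin{equation}\label{regret}
J(u)-V(0,x_0)=\frac1\mu\log\E^u\exp\Big\{\mu\int_0^T\!\Delta\,ds\Big\}\ \ge\ I(u):=\E^u\!\int_0^T\!\Delta(s,X_s,u_s)\,ds .
\end{equation}
For $\mu=0$ the left side equals $I(u)$.

An \emph{optimal feedback} is a Borel map $\alpha:[0,T]\times\R^n\to U$ with $\Delta(s,x,\alpha(s,x))\equiv0$. Such maps exist by measurable selection. We also write $\alpha$ for the control $\alpha(s,X_s)$. By \eqref{regret}, this control is optimal and $V$ is the value function.

Along $\alpha$, the adjoint equations of the risk-sensitive MP \cite{LZ05,DS25} are
\begin{align}
dp_s&=-\big[f_x^\top p_s+l_x+\mu q_s\sigma^\top p_s\big]ds+q_s\,dW_s,\label{adj1}\\
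dP_s&=-\Big[f_x^\top P_s+P_sf_x+l_{xx}+\mu q_sq_s^\top+\sum_{i=1}^d(\sigma^\top p_s)_i\big((b_i)_{xx}+\mu Q_{is}\big)\Big]ds+\sum_{i=1}^dQ_{is}\,dW_{is},\label{adj2}
\end{align}
with $p_T=g_x(X_T)$ and $P_T=g_{xx}(X_T)$. The function $\psi(s,\cdot,u)$ is $C^1$ and lies above $\psi^*(s,\cdot)$, so $\nabla\psi^*=\nabla\psi(\cdot,\alpha)$ a.e. Applying \eqref{ito} to $e^{A^\top s}\nabla V$ then shows that
\[
p_s=\nabla V(s,X_s),\qquad q_s=q(s,X_s)
\]
is a bounded solution of \eqref{adj1}. With this choice, \eqref{adj2} is a linear backward equation with bounded coefficients. It has a unique square integrable solution in the filtration of $W^0$.

\section{Main result}

For an optimal feedback $\alpha$, define the gap $\Xi_s:=P_s\sigma-q_s=P_s\sigma-V_{xx}\sigma(s,X_s)$ and the matrix
\begin{equation}\label{K}
\K(\alpha):=\sigma^\top\Xi_0-\E^\alpha\int_0^T\big[(f_x\sigma)^\top\Xi_s+\Xi_s^\top f_x\sigma\big]ds .
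\end{equation}
The last assumption restricts only sensors whose accuracy oscillates, as in periodic sampling.\\[1mm]
$(\mathbf{H4})$ Either $\Sigma(\cdot)$ is constant, or $\psi(s,x,\cdot)$ has a unique minimizer for a.e.\ $(s,x)$.

\begin{mythm}\label{main}
Let (H1)--(H4) hold, and let $\eps\to0$.
\begin{itemize}
\item[(i)] For every optimal feedback $\alpha$, the control $u^\eps_s=\alpha(s,M_s)$ belongs to $\mathcal U^\eps$, and
\[
J(u^\eps)=V(0,x_0)+\frac\eps2\tr\big(\bar\Sigma\K(\alpha)\big)+o(\eps).
\]
\item[(ii)] The minimum of $\tr(\bar\Sigma\K(\alpha))$ over the optimal feedbacks is attained, and
\[
V^\eps=V(0,x_0)+\frac\eps2\min_\alpha\tr\big(\bar\Sigma\K(\alpha)\big)+o(\eps).
\]
\item[(iii)] If $u^\eps\in\mathcal U^\eps$ and $J(u^\eps)=V^\eps+o(\eps)$, then $\E^{u^\eps}\!\int_0^T\Delta(s,M_s,u_s^\eps)\,ds=o(\eps)$.
\item[(iv)] Each $\K(\alpha)$ is nonnegative definite. If $\sigma$ is invertible, then $\K(\alpha)=0$ if and only if $P_s=V_{xx}(s,X_s)$ for all $s$, almost surely.
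\end{itemize}
\end{mythm}

\begin{Remark}
Parts (i) and (ii) say that separation is sufficient for first-order optimality, and (iii) says in what sense it is necessary. If $\sigma$ is invertible and $\bar\Sigma>0$, part (iv) shows that the loss is $o(\eps)$ exactly when the inequality $V_{xx}\le P$ of \cite{DS25} is an equality along some optimal feedback. If $\sigma=I$ and $f$ does not depend on $x$, then $\K(\alpha)=P_0-V_{xx}(0,x_0)$.
\end{Remark}

We prepare the proof with three lemmas, all under the assumptions of the theorem. The first expresses the gap through the concavity created by minimizing the Hamiltonian. Put $\Gamma=D^2V=\sigma^\top q$ and
\[
N(s,x,u)=D^2l+\sum_iZ_iD^2b_i+(f_x\sigma)^\top q+q^\top f_x\sigma+\mu\Gamma^2 .
\]
This function is bounded and continuous. The product rule gives
\begin{equation}\label{D2psi}
D^2\psi=N-(A\sigma)^\top q-q^\top A\sigma-\mu\Gamma^2+\sum_ib_iD_i\Gamma .
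\end{equation}
Since $D_i\Gamma=D^2Z_i$, the map $(s,x)\mapsto D^2\psi(s,x,\cdot)$ belongs to $\mathbb L$ as a function with values in $C(U)$. In particular, $\Phi:=\max_u|D^2\psi|\in\mathbb L$.

\begin{mylem}\label{measure}
For a.e.\ $s$, the distribution $\m_s:=D^2\psi^*(s,\cdot)$ is a matrix-valued Radon measure, and
\begin{equation}\label{kappa}
\kappa^\alpha_s:=D^2\psi(s,x,\alpha(s,x))\,dx-\m_s\ \ge\ 0
\end{equation}
for every optimal feedback $\alpha$. The function $\bar k(s):=\int\gamma_s\Phi(s,\cdot)\,dx+\int\gamma_s\,d|\m_s|$ is integrable. For any control $u$, the matrix
\[
k^u(s):=\E^uD^2\psi(s,X_s,u_s)-\int\rho^u_s\,d\m_s
\]
satisfies $|k^u|\le C\bar k$ and
\begin{equation}\label{bolza}
\int_0^Tk^u(s)\,ds=\E^u\Big[D^2g(X_T)+\int_0^TN(s,X_s,u_s)\,ds\Big]-\Gamma(0,x_0)=:\K(u).
\end{equation}
For $u=\alpha$ this agrees with \eqref{K}. Hence
\begin{equation}\label{K measure}
\K(\alpha)=\int_0^T\!\!\int\rho_s^\alpha\,d\kappa^\alpha_s\,ds .
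\end{equation}
\end{mylem}

\begin{proof}
Fix $s$ such that $D^2Z(s,\cdot)$ is locally integrable. For $v\in\R^d$, $t>0$ and $u=\alpha(s,x)$,
\[
t^{-2}\big[\Delta(s,x+t\sigma v,u)+\Delta(s,x-t\sigma v,u)-2\Delta(s,x,u)\big]\ge0 .
\]
Let $t\to0$. The difference quotient of $\psi$ is an average of translates of $v^\top D^2\psi\,v$, so it converges in $L^1_{\rm loc}(\R^n;C(U))$. The difference quotient of $\psi^*$ converges as a distribution. Thus $\kappa^\alpha_s$ is a nonnegative definite distribution, hence a measure, and $|\kappa_s^\alpha|\le C\tr\kappa_s^\alpha$.

As $D\psi^*$ is bounded, one integration by parts gives
\begin{equation}\label{mass}
\int\phi\,d|\m_s|\le C\int\big(\phi\,\Phi(s,\cdot)+|D\phi|\big)dx,\qquad 0\le\phi\in C_c^\infty(\R^n).
\end{equation}
By truncation this also holds for Gaussian $\phi$. Now \eqref{kernel} and \eqref{krylov} give $\bar k\in L^1(0,T)$, and Lemma \ref{density} gives $|k^u|\le C\bar k$.

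To prove \eqref{bolza}, let $\zeta_j$ be even, compactly supported mollifiers in $x$. Let $V^j$ be the mild solution with terminal value $g$ and source $F*\zeta_j$, and define $q^j,\Gamma^j$ accordingly. Lemma \ref{linear}, applied to $e^{A^\top s}\nabla V^j$, shows that $q^j\to q$ boundedly and pointwise, and that $D\Gamma^j\to D\Gamma$ in $\mathbb L$. Since $D_i\mathcal L=\mathcal LD_i+\langle A\sigma_i,\nabla\rangle$, where $\sigma_i$ is the $i$th column of $\sigma$, It\^o's formula gives
\begin{equation}\label{ito Gamma}
d\Gamma^j(s,X_s)=\Big[\sum_i\beta^u_iD_i\Gamma^j-(A\sigma)^\top q^j-(q^j)^\top A\sigma-(D^2F)*\zeta_j\Big]ds+\sum_iD_i\Gamma^j\,d\widehat W_i .
\end{equation}
Here $\widehat W=W^0-\int\beta^uds$ is a $\mathbf Q^u$-Brownian motion, and
\[
D^2F=\m+\mu\Gamma^2+\mu\sum_iZ_iD_i\Gamma .
\]

Integrate \eqref{ito Gamma} over $[t_0,T]$ with $t_0>0$, take expectations, and let $j\to\infty$. The terms without $\m$ converge by \eqref{krylov} and Lemma \ref{density}. The term with $\m$ is $\int_{t_0}^T\!\int(\rho_s^u*\zeta_j)\,d\m_s\,ds$. On $[t_0,T]$ the functions $\rho_s^u*\zeta_j$ converge pointwise to $\rho_s^u$ and are bounded by a fixed Gaussian function. So this term converges by \eqref{mass}. In view of \eqref{D2psi}, the limit reads
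\[
\E^u\big[D^2g(X_T)-\Gamma(t_0,X_{t_0})\big]=\int_{t_0}^T\big[k^u(s)-\E^uN(s,X_s,u_s)\big]ds .
\]
Letting $t_0\to0$ proves \eqref{bolza}.

Finally, passing to $\mathbf Q^\alpha$ removes the terms $Q_i$ from the drift of \eqref{adj2}. Multiplying by $\sigma^\top$ and $\sigma$ and taking expectations, we find
\[
\sigma^\top P_0\sigma=\E^\alpha\Big[D^2g(X_T)+\int_0^T\big(N+(f_x\sigma)^\top\Xi_s+\Xi_s^\top f_x\sigma\big)ds\Big].
\]
Hence \eqref{bolza} agrees with \eqref{K}.
\end{proof}

The next lemma is the main step. For every control in $\mathcal U^\eps$, it compares the regret at the true state with the regret at the estimate. Define
\[
\widehat I(u)=\E^u\!\int_0^T\Delta(s,M_s,u_s)\,ds,\qquad \Theta_\eps(u)=\frac12\int_0^T\tr\big(\Sigma(s/\eps)k^u(s)\big)ds .
\]
By Lemma \ref{measure}, $|\Theta_\eps(u)|\le C$.

\begin{mylem}\label{key}
There are numbers $\omega_\eps\to0$ such that, for all $u\in\mathcal U^\eps$,
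\begin{equation}\label{key estimate}
\big|I(u)-\widehat I(u)-\eps\,\Theta_\eps(u)\big|\le\omega_\eps\big(\eps+I(u)+\widehat I(u)\big).
\end{equation}
\end{mylem}

\begin{proof}
All errors below are uniform in $u$. By (H3) and the moment bounds for the density of $\mathbf Q^u$,
\begin{equation}\label{moments}
\E^u|X_s-M_s|^m\le C_m\eps^{m/2},\qquad m\ge1 .
\end{equation}
Thus $[0,\tau]$ contributes $O(\tau\sqrt\eps)=o(\eps)$ to $I-\widehat I$. It contributes $O(\int_0^\tau\bar k)=o(1)$ to $\Theta_\eps$. From now on let $s\in[\tau,T]$.

\emph{Step 1: removing the drift on the last window.}
Let $\mathbf Q^{u,s}=\mathbf P[\beta^u\mathbf 1_{[0,s-\tau]}]$, with expectation $\E^{u,s}$. Under either $\mathbf Q^u$ or $\mathbf Q^{u,s}$, the logarithm of their likelihood ratio on $\mathcal F_s$ is a stochastic integral with quadratic variation at most $C\tau$, plus a term bounded by $C\tau$. By the exponential martingale inequality, its absolute value exceeds $\tau^{1/4}$ with probability at most $Ce^{-c/\sqrt\tau}$. Hence, for $\mathcal F_s$-measurable $Y$ with $0\le Y\le C$,
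\begin{equation}\label{compare}
|\E^uY-\E^{u,s}Y|\le C\tau^{1/4}\,\E^uY+Ce^{-c/\sqrt\tau}.
\end{equation}
We apply this to $\Delta(s,X_s,u_s)$ and to $\Delta(s,M_s,u_s)$. Moreover, by (H3),
\[
\E^{u,s}|M_s-\widetilde M_s|\le C\big(\E|M_s-\widetilde M_s|^2\big)^{1/2}=C\big(\tr(\Pi_s-\widetilde\Pi_s)\big)^{1/2}=o(\eps).
\]
It therefore suffices to prove
\begin{equation}\label{goal}
\int_\tau^T\E^{u,s}\big[\Delta(s,X_s,u_s)-\Delta(s,\widetilde M_s,u_s)\big]ds=\eps\,\Theta_\eps(u)+o(\eps).
\end{equation}

\emph{Step 2: the estimation error.}
Let $\mathcal A=\mathcal Y^\eps_{s-\tau}\vee\sigma(X_t:t\le s-\tau)$, a sub-$\sigma$-field of $\mathcal H_s\cap\mathcal F_{s-\tau}$. The density of $\mathbf Q^{u,s}$ is $\mathcal A$-measurable, because $u$ is adapted to the sensor and $W^0$ can be recovered from $X$. So conditional laws given $\mathcal A$, or given $\mathcal H_s$, are the same under $\mathbf Q^{u,s}$ as under $\mathbf P$. In particular, under $\mathbf Q^{u,s}$, the error $\xi=X_s-\widetilde M_s$ is centered Gaussian with covariance $\widetilde\Pi_s\le\Pi_s\le CG_\eps$, and is independent of $\mathcal H_s$. Both $\widetilde M_s$ and $u_s$ are $\mathcal H_s$-measurable.

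Let $\sigma^+=(\sigma^\top\sigma)^{-1}\sigma^\top$ and $\eta=\sigma^+\xi$. The covariance of $\eta$ is $\eps\Sigma^\eps_s$, where $\Sigma_s^\eps=\Sigma(s/\eps)+o(1)$. Since $(I-\sigma\sigma^+)e^{At}\sigma=O(t)$, the bound $\widetilde\Pi_s\le CG_\eps$ gives $\E^{u,s}|\xi-\sigma\eta|^2=O(\eps^3)$. Put
\[
M^\theta_s=\widetilde M_s+\sqrt\theta\,\sigma\eta,\qquad 0\le\theta\le1 .
\]
Then $X_s$ may be replaced by $M^1_s$ in \eqref{goal}, with an error $O(\eps^{3/2})$.

\emph{Step 3: the density of $M_s^\theta$.}
Given $\mathcal A$, the variable $X_s=\widetilde M_s+\xi$ is Gaussian with mean $e^{A\tau}X_{s-\tau}$ and covariance $G_\tau$, and its two summands are independent. Dividing characteristic functions, we find that, given $\mathcal A$, the variable $M^\theta_s$ is Gaussian with the same mean and with covariance
\[
G_\tau-\widetilde\Pi_s+\theta\eps\,\sigma\Sigma^\eps_s\sigma^\top=G_\tau^{1/2}\big(I+O(\eps/\tau)\big)G_\tau^{1/2}.
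\]
The equality follows from $\widetilde\Pi_s\le CG_\eps$ and \eqref{gramian} with $t=\tau$. The conditional density of $M^\theta_s$ thus differs from $\pi_1(\tau,X_{s-\tau},\cdot)$ by at most $C(\eps/\tau)\pi_2(\tau,X_{s-\tau},\cdot)$.

The law of $X_{s-\tau}$ is the same under $\mathbf Q^{u,s}$ and $\mathbf Q^u$. So Lemma \ref{density} gives $\E^{u,s}\pi_2(\tau,X_{s-\tau},\cdot)\le C\gamma_s$. Combining this with \eqref{density estimate}, we see that the density $\rho_s^\theta$ of $M^\theta_s$ under $\mathbf Q^{u,s}$ satisfies, at every point,
\begin{equation}\label{local limit}
|\rho_s^\theta-\rho_s^u|\le C\big(\eps/\tau+\sqrt\tau\big)\gamma_s\le C\eps^{1/3}\gamma_s .
\end{equation}
Because this bound holds everywhere, it can be integrated against the singular part of $\m_s$.

\emph{Step 4: interpolation.}
For $\phi\in C_b^2$ and $y\in\R^n$, Gaussian integration by parts gives
\[
\frac d{d\theta}\E\phi(y+\sqrt\theta\sigma\eta)=\frac\eps2\,\E\tr\big(\Sigma_s^\eps D^2\phi(y+\sqrt\theta\sigma\eta)\big).
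\]
Apply this conditionally on $\mathcal H_s$, with $\phi=\Delta(s,\cdot,u_s)*\zeta_j$ and $y=\widetilde M_s$, and let $j\to\infty$. The passage to the limit is justified for a.e.\ $s$ as in Lemma \ref{measure}, since $\rho^\theta_s$ is continuous and at most $C\gamma_s$. We obtain
\begin{multline}\label{interpolation}
\E^{u,s}\big[\Delta(s,M^1_s,u_s)-\Delta(s,\widetilde M_s,u_s)\big]\\
=\frac\eps2\int_0^1\tr\Big(\Sigma^\eps_s\Big[\E^{u,s}D^2\psi(s,M_s^\theta,u_s)-\int\rho_s^\theta\,d\m_s\Big]\Big)d\theta .
\end{multline}
By \eqref{local limit}, $\int\rho_s^\theta\,d\m_s$ differs from $\int\rho_s^u\,d\m_s$ by at most $C\eps^{1/3}\bar k(s)$. For the other term we claim that, uniformly in $u$ and $\theta$,
\begin{equation}\label{transfer}
\int_\tau^T\big|\E^{u,s}\phi(s,M^\theta_s,u_s)-\E^u\phi(s,X_s,u_s)\big|\,ds\to0\qquad\text{for }\phi=D^2\psi .
\end{equation}
For a continuous $\phi$ with compact support, this convergence follows from \eqref{compare} and $|M^\theta_s-X_s|\le C|\xi|$. Such functions approximate $D^2\psi$ in $\mathbb L^p$ with values in $C(U)$. Both densities involved are at most $C\gamma_s$, so \eqref{krylov} controls the approximation error uniformly. This proves \eqref{transfer}.

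Consequently, the square bracket on the right of \eqref{interpolation} differs from $k^u(s)$ by $o(1)$ in $L^1(\tau,T)$, uniformly in $\theta$. Since $\Sigma^\eps_s=\Sigma(s/\eps)+o(1)$ and $|k^u|\le C\bar k$, integrating \eqref{interpolation} in $s$ gives \eqref{goal}.
\end{proof}

The last lemma selects among the optimal feedbacks. We use the following elementary fact. If the distance between $u^\eps_s$ and $\alpha(s,X_s)$ tends to zero in $ds\otimes\mathbf P$-measure, then the bounded drifts $\beta^{u^\eps}$ converge in measure to $\beta^\alpha$. By Girsanov's formula and \eqref{bolza}, it follows that
\begin{equation}\label{TV}
\mathbf Q^{u^\eps}\to\mathbf Q^\alpha\ \text{ in total variation},\qquad \K(u^\eps)\to\K(\alpha).
\end{equation}

\begin{mylem}\label{selection}
The number $\Lambda_*:=\frac12\min_\alpha\tr(\bar\Sigma\K(\alpha))$ is well defined, that is, the minimum is attained. If $u^\eps$ are controls with $I(u^\eps)\to0$, then $\liminf\Theta_\eps(u^\eps)\ge\Lambda_*$. If in addition the minimizer of $\psi$ is a.e.\ unique, then $\Theta_\eps(u^\eps)\to\Lambda_*$.
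\end{mylem}

\begin{proof}
Let $\varphi(s,x,u,z)=\langle b+\mu Z,z\rangle+\tr(\bar\Sigma N)$ and
\[
h(s,x,z)=\min\{\varphi(s,x,u,z):\Delta(s,x,u)=0\}=\lim_{j\to\infty}\min_u(\varphi+j\Delta).
\]
The second equality holds by compactness of $U$. The function $h$ is Borel, Lipschitz in $z$, and bounded at $z=0$. Picard iteration gives a mild solution $w$ with terminal value $\tr(\bar\Sigma D^2g)$ and bounded source $h(\cdot,Dw)$. Put $\chi(s,x,u)=\varphi(s,x,u,Dw)-h(s,x,Dw)$. By \eqref{ito} and \eqref{bolza}, every control satisfies
\begin{equation}\label{secondary}
\tr(\bar\Sigma\K(u))=c_0+\E^u\!\int_0^T\chi(s,X_s,u_s)\,ds,\qquad c_0:=w(0,x_0)-\tr(\bar\Sigma\Gamma(0,x_0)).
\end{equation}
We have $\chi\ge0$ where $\Delta=0$. A Borel minimizer of $u\mapsto\Delta+|\chi|$ is an optimal feedback along which $\chi=0$. Hence the minimum is attained, and $c_0=2\Lambda_*$.

The functions $e_j(s,x)=\max_u(-\chi-j\Delta)$ are bounded and decrease to zero. By \eqref{secondary} and Lemma \ref{density},
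\[
\tr(\bar\Sigma\K(u^\eps))\ge2\Lambda_*-jI(u^\eps)-C\int_0^T\!\!\int\gamma_s\,e_j\,dx\,ds .
\]
Let $\eps\to0$ and then $j\to\infty$. If $\Sigma$ is constant, then $\Theta_\eps=\frac12\tr(\bar\Sigma\K)$, and the lower bound follows.

Suppose now that the minimizer $\alpha$ is a.e.\ unique. From $I(u^\eps)\to0$ and the moment bounds for the inverse densities, $\Delta(s,X_s,u^\eps_s)\to0$ in $ds\otimes\mathbf P$-measure. By compactness of $U$, it follows that $u_s^\eps\to\alpha(s,X_s)$ in measure, so \eqref{TV} holds. Then \eqref{density estimate} gives $\rho_s^{u^\eps}\to\rho_s^\alpha$ pointwise. Use dominated convergence for the integral against $\m_s$, and approximate $D^2\psi$ as in the proof of \eqref{transfer}. This gives $k^{u^\eps}\to k^\alpha$ in $L^1(0,T)$. Since $\Sigma(\cdot/\eps)\to\bar\Sigma$ weakly-$*$ in $L^\infty$, we conclude that $\Theta_\eps(u^\eps)\to\frac12\tr(\bar\Sigma\K(\alpha))=\Lambda_*$. By (H4), the two cases cover the lemma.
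\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $u^\eps_s=\alpha(s,M_s)$. Then $\widehat I(u^\eps)=0$, and Lemma \ref{key} gives
\[
I(u^\eps)=\eps\,\Theta_\eps(u^\eps)+o(\eps)=O(\eps).
\]
For $s>0$, under $\mathbf P$, we have $M_s\to X_s$ in probability, and the Gaussian law of $M_s$ converges to that of $X_s$ in total variation. By Lusin's theorem, $\alpha(s,M_s)\to\alpha(s,X_s)$ in probability. Hence $\Theta_\eps(u^\eps)\to\frac12\tr(\bar\Sigma\K(\alpha))$. This follows from \eqref{TV} if $\Sigma$ is constant, and from Lemma \ref{selection} otherwise.

It remains to pass from $I$ to $J$. The variable $Y=\int_0^T\Delta(s,X_s,u^\eps_s)ds$ is bounded, and $Y\le C\int_0^T|X_s-M_s|ds$. By \eqref{regret} and \eqref{moments},
\[
0\le J(u^\eps)-V(0,x_0)-I(u^\eps)\le C\,\E^{u^\eps}Y^2\le C\big(\E^{u^\eps}Y\big)^{1/2}\big(\E^{u^\eps}Y^3\big)^{1/2}=O(\eps^{5/4}).
\]

(ii) and (iii). By (i) and Lemma \ref{selection}, $V^\eps\le V(0,x_0)+\eps\Lambda_*+o(\eps)$. Take any $u^\eps\in\mathcal U^\eps$ with $J(u^\eps)=V^\eps+o(\eps)$. Then $I(u^\eps)=O(\eps)$ by \eqref{regret}, and $\widehat I(u^\eps)=O(\eps)$ by \eqref{key estimate}. Lemmas \ref{key} and \ref{selection} now give
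\[
\eps\Lambda_*+o(\eps)\ \ge\ J(u^\eps)-V(0,x_0)\ \ge\ I(u^\eps)\ \ge\ \widehat I(u^\eps)+\eps\Lambda_*-o(\eps).
\]
Since $\widehat I\ge0$, both assertions follow.

(iv) Nonnegativity follows from \eqref{kappa} and \eqref{K measure}. If $\Xi\equiv0$, then $\K(\alpha)=0$ by \eqref{K}. Conversely, let $\K(\alpha)=0$. In \eqref{ito Gamma} with $u=\alpha$, write $\m=D^2\psi(\cdot,\alpha)-\kappa^\alpha$. The term $\int_{t_0}^T(\kappa^\alpha_s*\zeta_j)(X_s)ds$ is nonnegative definite, and by \eqref{K measure} its expectation tends to zero. The other terms converge in $L^1$ by \eqref{krylov}. Using \eqref{D2psi}, we obtain
\[
d\Gamma(s,X_s)=-N(s,X_s,\alpha(s,X_s))\,ds+\sum_iD_i\Gamma(s,X_s)\,d\widehat W_{is}.
\]
Subtracting this from the equation for $\sigma^\top P\sigma$ gives
\[
\sigma^\top\Xi_s=\E^\alpha\Big[\int_s^T\big((f_x\sigma)^\top\Xi_t+\Xi_t^\top f_x\sigma\big)dt\,\Big|\,\mathcal F_s\Big].
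\]
If $\sigma$ is invertible, Gronwall's inequality and continuity give $\Xi\equiv0$.
\end{proof}

\section{Applications to sensors and portfolio optimization}

Throughout this section (H1) and (H2) are in force.

\subsection{Delay and sampling}

Let $\mathcal Y^\eps_s=\sigma(X_t:t\le\vartheta(s))$. For a delay take $\vartheta(s)=(s-\eps)^+$, and for periodic sampling take $\vartheta(s)=\eps\lfloor s/\eps\rfloor$. In the second case the information is updated only at the sampling dates, and the control may vary between them.

We have $M_s=e^{A(s-\vartheta(s))}X_{\vartheta(s)}$ and $\Pi_s=G_{s-\vartheta(s)}\le G_\eps$. Since $\tau\ge\eps$, also $\widetilde\Pi_s=\Pi_s$. So (H3) holds, with $\Sigma=I$ and with $\Sigma(t)=(t-\lfloor t\rfloor)I$, respectively. Theorem \ref{main} gives the following.

\begin{mythm}\label{delay}
If the state is observed with delay $\eps$, then
\[
V^\eps=V(0,x_0)+\frac\eps2\min_\alpha\tr\K(\alpha)+o(\eps).
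\]
If it is sampled with period $\eps$, and the minimizer $\alpha$ of $\psi$ is a.e.\ unique, then
\[
V^\eps=V(0,x_0)+\frac\eps4\tr\K(\alpha)+o(\eps).
\]
\end{mythm}

\subsection{Noisy output feedback}

Let $X=(X^1,\dots,X^r)$, with $X^i\in\R^d$, solve the system of order $r$
\begin{equation}\label{chain}
dX^i_s=X^{i+1}_sds\quad(i<r),\qquad dX^r_s=\Big[\sum_{i=1}^rA_iX^i_s+b(s,X_s,u_s)\Big]ds+dW_s,
\end{equation}
where the $A_i$ are arbitrary $d\times d$ matrices. Then (H1) holds. The controller observes only
\begin{equation}\label{output}
dO_s=X^1_s\,ds+(\eps S)^r\,dB_s,\qquad \mathcal Y_s^\eps=\sigma(O_t:t\le s).
\end{equation}
Here $O_0=0$, $S$ is symmetric and positive definite, and $(W^0,B)$ is an $\{\mathcal F_s\}$-Brownian motion under $\mathbf P$. Then $(W,B)$ is a Brownian motion under every $\mathbf P^u$.

\begin{mythm}\label{output theorem}
For the partially observed system \eqref{chain}--\eqref{output},
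\[
V^\eps=V(0,x_0)+\frac{\eps}{2\sin(\pi/(2r))}\min_\alpha\tr\big(S\,\K(\alpha)\big)+o(\eps).
\]
This cost is attained, up to $o(\eps)$, by applying a minimizing feedback to the Kalman--Bucy filter of the linear part of \eqref{chain}.
\end{mythm}

\begin{proof}
We verify (H3). Divide time by $\eps$, $X^i$ by $\eps^{r-i+1/2}$, and $O$ by $\eps^{r+1/2}$. The linear model keeps its form, with $A_i$ replaced by $\eps^{r-i+1}A_i$ and with observation noise $S^rdB$. Let $\Upsilon_\eps(t)$ solve its filtering Riccati equation, with $\Upsilon_\eps(0)=0$. In these coordinates $\Pi_s$ is $\Upsilon_\eps(s/\eps)$. Likewise $\widetilde\Pi_s$ is $\Upsilon_\eps(\tau/\eps)$, because revealing the trajectory restarts the filter at time $s-\tau$.

For $\eps=0$ the model is controllable and observable. So $\Upsilon_0(t)$ converges to the stabilizing solution $\bar\Upsilon_0$ of the algebraic Riccati equation \cite[Chapter 4]{KS72}. By linearization, $\bar\Upsilon_0$ is an exponentially stable equilibrium. Such an equilibrium persists under small perturbations of the equation, and $0$ stays in its basin of attraction. Hence, for small $\eps$,
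\[
|\Upsilon_\eps(t)-\bar\Upsilon_\eps|\le Ce^{-ct},\qquad \bar\Upsilon_\eps\to\bar\Upsilon_0 .
\]
In the same coordinates $G_\eps$ converges to a positive definite matrix. It follows that $\Pi_s\le CG_\eps$ and $\Pi_s-\widetilde\Pi_s=O(e^{-c\eps^{-1/3}})$. It also follows that \eqref{H3} holds with $\Sigma$ equal to the last diagonal block of $\bar\Upsilon_0$.

To compute this block, diagonalize $S$ and rescale each component. This reduces the question to $d=1$ and $S=1$. The steady gains $a_i=(\bar\Upsilon_0)_{i1}$ are then the coefficients of the Butterworth polynomial $z^r+a_1z^{r-1}+\dots+a_r$, whose zeros are those of $1+(-z^2)^r$ in the left half-plane \cite{KS72}. These zeros lie on the unit circle and are symmetric about the real axis. So, with $a_0=1$,
\[
a_r=1,\qquad a_{r-1}=a_1=\sum_{j=1}^r\sin\frac{(2j-1)\pi}{2r}=\frac1{\sin(\pi/(2r))}.
\]
The $(r-1,r)$ entry of the algebraic Riccati equation reads $(\bar\Upsilon_0)_{rr}=a_{r-1}a_r$, and this identity is trivial for $r=1$. Thus $\Sigma=S/\sin(\pi/(2r))$, and Theorem \ref{main} applies.
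\end{proof}

Taking $S=I$ and $\nu=\eps^r$, we see that output noise $\nu\,dB$ costs $c\,\nu^{1/r}+o(\nu^{1/r})$, with $c\ge0$.

\subsection{Bang-bang control}

Let $d=1$, $U=[-1,1]$, $b=b_0(s,x)+u$ and $l=l(s,x)$. Then $\psi^*=l+b_0Z-|Z|$, and every optimal feedback equals $-\operatorname{sgn}Z$ where $Z\ne0$. Let $L$ be the symmetric local time at zero of the switching function $\sigma^\top p_s=Z(s,X_s)$. We claim that
\begin{equation}\label{local time}
\K(\alpha)=2\,\E^\alpha L_T .
\end{equation}

Since $D^2Z=0$ a.e.\ on $\{Z=0\}$, we have $\kappa^\alpha=D^2|Z|-\operatorname{sgn}(Z)D^2Z$. Let $\phi_j(z)=(z^2+1/j)^{1/2}$. The nonnegative functions
\[
\phi_j''(Z)|DZ|^2=D^2[\phi_j(Z)]-\phi_j'(Z)D^2Z
\]
converge vaguely to $\kappa^\alpha_s$ for a.e.\ $s$. They satisfy the bound \eqref{mass} uniformly in $j$, with $|D^2Z|$ in place of $\Phi$. So their integrals against $\rho^\alpha_s\,dx\,ds$ converge to $\K(\alpha)$. These integrals equal $\E^\alpha\int_0^T\phi_j''(\sigma^\top p)\,d\langle\sigma^\top p\rangle$, which tends to $2\E^\alpha L_T$ by the formulas of It\^o and Tanaka. This proves \eqref{local time}.

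For example, consider \eqref{chain} with $A_i=0$, $b_0=l=0$ and $g=g(x^1)$, a problem of the predicted-miss type studied by Bene\v s \cite{B76}. By \eqref{adj1},
\[
\sigma^\top p_s=\frac{(T-s)^{r-1}}{(r-1)!}\,Y_s,\qquad Y_s=\E^\alpha\big[g'(X^1_T)\,\big|\,\mathcal F_s\big].
\]
The expected local time of the martingale $Y$ at zero is $\E^\alpha|Y_T|-|Y_0|$. It is positive whenever $g'$ takes both signs, because $X^1_T$ has full support. In that case $\K(\alpha)>0$ for every $\alpha$. Thus the loss is of exact order $\nu^{1/r}$ in this example, for every $r$.

\subsection{Portfolio optimization with stale information}

We adapt the factor model of \cite[Section 4]{DS25}, with a bounded excess return and with position limits. Let $\mathbf P$ be the physical measure, let $d=2$, and let $\Lambda,v\in\R^{1\times2}$ be nonzero. The interest rate is zero, and the factor $Y$ and the stock price $\mathcal S$ satisfy
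\[
dY_s=-\lambda Y_s\,ds+\Lambda\,dW^0_s,\qquad d\mathcal S_s=\mathcal S_s\big(a(Y_s)\,ds+v\,dW^0_s\big),\qquad \lambda\in\R,\quad a\in C_b^2(\R).
\]
An investor with initial wealth $1$ holds the fraction $u_s\in[u_-,u_+]$ of wealth $\mathcal V_s$ in the stock. The objective is to maximize $-\theta^{-1}\log\E\,\mathcal V_T^{-\theta}$, where $\theta>0$.

Let $X=(Y,\Lambda^\perp W^0)$, where $\Lambda^\perp$ is a nonzero row orthogonal to $\Lambda$. This process generates the filtration of $W^0$. By the change of measure used in \cite{DS25}, the objective equals $-J(u)$, with
\[
\mu=\theta,\qquad b=-\theta u\,v^\top,\qquad l=\tfrac12c_1u^2-u\,a(y),\qquad g=0,\qquad c_1:=(\theta+1)|v|^2 .
\]
The function $V$ depends only on $(s,y)$, and $\psi=\frac12c_1u^2-um$ with $m=a+\theta v\Lambda^\top V_y$. The unique minimizer $\alpha$ is the projection of $m/c_1$ onto $[u_-,u_+]$. The chain rule gives
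\[
\kappa^\alpha_s=c_1^{-1}\,Dm\,(Dm)^\top\,\mathbf 1_{\{u_-<\alpha<u_+\}}\,dx .
\]
By Theorem \ref{delay} and \eqref{K measure}, receiving all market data with delay $\eps$ lowers the optimal objective by
\begin{equation}\label{portfolio}
\frac{\eps\,|\Lambda|^2}2\,\E^\alpha\!\int_0^T\frac{\big(a'(Y_s)+\theta v\Lambda^\top V_{yy}(s,Y_s)\big)^2}{(\theta+1)|v|^2}\,\mathbf 1_{\{u_-<\alpha(s,Y_s)<u_+\}}\,ds+o(\eps).
\end{equation}
To first order, updating the data with period $\eps$ costs half as much. The quotient in \eqref{portfolio} is the nonlinear counterpart of the square by which the equations for $V_{xx}$ and $P$ differ in \cite[Section 4.3]{DS25}.

\section{Concluding remarks}

For the systems \eqref{state} and Gaussian sensors with short memory, the inequality $V_{xx}\le P$ has an exact quantitative meaning. The gap, accumulated as in \eqref{K} and paired with the Kalman error covariance, gives the first-order cost of imperfect observation. A linear filter followed by a full-information feedback attains this cost. No regularity of the value function or of the feedback has to be assumed.

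The theorem does not cover diffusion coefficients that depend on the state or the control, unmatched nonlinearities, nonlinear sensors, $\mu<0$, or unbounded data such as those of the linear-quadratic example in \cite{DS25}. Controlled diffusion seems to need a new idea. There the control changes the accuracy of the estimate near the switching set, which is where the loss arises, and we do not know whether the gap alone still determines the coefficient.

\end{document}
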